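\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sb}{\mathbf{S}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The exact limits of consistent nonparametric causal discovery and covariate adjustment from data with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven methods for causal effect estimation are usually proved correct with an oracle for conditional independence. We determine what remains possible when the oracle is replaced by a growing sample of continuous variables. We assume acyclicity, faithfulness, positive densities and no selection bias, but no smoothness. Say that one maximal ancestral graph masks another if all its independences hold in the other and both have the same marginal independences. We prove that a pointwise consistent method can tell two graphs apart if and only if neither masks the other. More generally, take any family of admissible graphs, and ask for a feature of the graph or for an average causal effect identified by adjustment. The least number of candidate answers that a consistent method must report is an explicit graphical quantity, and one algorithm attains it. Without background knowledge, only the marginal independences can be learned, and the partial ancestral graph on $p$ variables needs exactly $\binom{p-1}{2}+1$ candidates. If the number of edges is given, one candidate suffices. A given anchor variable does not make unique effect estimation consistent, even when the effect is identifiable. It does so when an adjustment set exists and the anchor's neighbours, other than the treatment, lie in a given set of pretreatment variables.
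\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{stimating} the effect of a treatment from observational data requires control of confounding, most often by covariate adjustment~\cite{pearl}. When the causal graph is unknown, the adjustment set has to be found from the data. Some methods return several candidate effects~\cite{ida,lvida}. Others return a unique estimate when the conditional independences determine one, even in the presence of hidden variables~\cite{ehs,gac,cheng,liu}. These independences are summarised by a Partial Ancestral Graph (PAG), which represents a class of Maximal Ancestral Graphs (MAGs).

Such methods are proved correct when the independences are known. For discrete or Gaussian data, consistent tests turn this into \emph{pointwise consistency}: under each faithful distribution, the output converges to the truth~\cite{sgs,robins}. Uniform consistency is impossible~\cite{robins}, and pointwise consistency is regarded as a weak guarantee~\cite{kugler}. For general continuous data even this guarantee is in doubt, since conditional independence is hard to test~\cite{shah,boeken}. The hardness of testing does not settle the matter, however. An estimator need not decide any independence, and it may use background knowledge.

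Our starting point is a suggestion of Cheng et al.~\cite{cheng}. They argue informally that \emph{different} PAGs may be indistinguishable in data, so that an adjustment set read from a learned PAG may be wrong. As a remedy they propose an anchor, called a Cause Or Spouse of the treatment Only (COSO) variable, in place of the assumption that all covariates are pretreatment. With an oracle, distinct PAGs are always distinguishable, so their concern appears to be about small samples. We show that it persists in the limit. We find exactly which PAGs are indistinguishable, and exactly which background knowledge makes unique estimation possible.

\begin{table}[t]
\centering
\caption{Least number of candidates reported by a consistent method, for $p$ variables in the model of Definition~\ref{def:model}. Effects are assumed identifiable by adjustment.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
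\begin{tabular}{|l|p{3.6cm}|p{2.7cm}|}
\hline
\textbf{Target} & \textbf{Background knowledge} & \textbf{Candidates}\\ \hline
Either & Any family of MAGs & Its depth (Theorem~\ref{th:main})\\ \hline
PAG & None & $\binom{p-1}{2}+1$\\ \hline
PAG & The number of edges & $1$\\ \hline
Effect & A COSO variable & From $\lfloor\frac{p-3}{2}\rfloor$ to $\binom{p-1}{2}+1$\\ \hline
Effect & A COSO variable, and a pretreatment set containing its other neighbours & $1$\\ \hline
\end{tabular}
\end{table}

The results, summarised in Table~\ref{tab}, concern faithful acyclic models with positive densities, arbitrary hidden variables and no selection bias. Our contributions are the following.
\begin{itemize}
\item For continuous variables without smoothness assumptions, and for every family of MAGs, we determine the least number of candidate answers that a consistent method needs. The target may be any feature of the graph, or an average effect identified by adjustment. The lower bound applies to all methods, and a single algorithm attains it.
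\item We deduce that without background knowledge nothing beyond the marginal independences can be learned, whereas one integer, the number of edges, makes the whole PAG learnable.
\item We show that a given COSO variable cannot replace the pretreatment assumption. This remains true with one Gaussian covariate, all other variables binary, and infinitely differentiable mechanisms. We also show that the assumption is needed only for a given set containing the anchor's neighbours other than the treatment.
\end{itemize}

\section{Preliminaries and background}
\subsection{Basic definitions and assumptions}
Let $\V$ be a set of $p\geq3$ observed variables. We use the standard notions of ancestral graph, MAG and m-separation~\cite{rs}, with directed and bi-directed edges only. Every node counts as its own ancestor and descendant. Let $I(\G)$ be the set of triples $(a,b,\Sb)$ such that $\Sb$ m-separates the nodes $a$ and $b$ in $\G$. Two MAGs have the same PAG when these sets coincide. A law is \emph{Markov} to $\G$ if every triple in $I(\G)$ is a conditional independence, and \emph{faithful} if, in addition, no other triple is.

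The \emph{marginal graph} $U(\G)$ is the undirected graph that joins $a$ and $b$ when $(a,b,\emptyset)\notin I(\G)$, i.e. when $\G$ has a path without colliders between them. The \emph{canonical DAG} of $\G$ replaces each bi-directed edge by a hidden common parent.

\begin{definition}[Nonparametric model]\label{def:model}
$\mathcal{P}(\G)$ is the set of laws of $\V$ in causal Bayesian networks such that (I) all variables, observed or hidden, take values in $(0,1)$ and have almost everywhere positive conditional densities, (II) the MAG of the network over $\V$ is $\G$, and (III) the law of $\V$ is faithful to $\G$.
\end{definition}

A \emph{linear model} on an ancestral graph is a system $\xi=B\xi+\varepsilon$, where $\varepsilon$ is centred Gaussian with positive definite covariance $\Omega$. Here $B_{ab}=0$ unless $b\to a$, and $\Omega_{ab}=0$ unless $a=b$ or $a\leftrightarrow b$. We use the following known facts~\cite{rs,ali}.
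\begin{itemize}
\item[(F1)] Non-adjacent nodes $a,b$ of a MAG are m-separated by $An(\{a,b\})\setminus\{a,b\}$. MAGs with the same PAG have the same adjacencies and unshielded colliders.
\item[(F2)] The observed law of a Bayesian network is Markov to its MAG. The MAG of the canonical DAG of $\G$ is $\G$.
\item[(F3)] A linear model on an ancestral graph is Markov to it, and is faithful for almost all parameters.
\end{itemize}

\subsection{Confounding adjustment}
Let $W,Y\in\V$ be the treatment and the outcome. A MAG is \emph{amenable} if every directed path from $W$ to $Y$ begins with a visible edge~\cite{gac}. We only need to know that $W\to M$ is visible if some node not adjacent to $M$ has an edge into $W$. A node is \emph{forbidden} if it descends from a node other than $W$ on a directed path from $W$ to $Y$.

\begin{definition}[Adjustment set~\cite{gac}]
A set $\Z\subseteq\V\setminus\{W,Y\}$ is an adjustment set for $\G$ if $\G$ is amenable, $\Z$ has no forbidden node, and $\Z$ blocks every non-causal path from $W$ to $Y$.
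\end{definition}

For such a set, the density of $Y$ under $do(W=w)$ is $\int f(y|w,\mathbf z)f(\mathbf z)\,d\mathbf z$~\cite{gac}. As the Average Causal Effect (ACE) of a continuous treatment we take the change in the mean of $Y$ when $W$ is assigned uniformly on $(\frac12,1)$ instead of on $(0,\frac12)$. It equals
\begin{equation}\label{eq:ace}
\psi_{\Z}(f)=\int 2y\,\sign(w-\tfrac12)\,f(y|w,\mathbf z)f(\mathbf z)\,dy\,dw\,d\mathbf z .
\end{equation}
We measure conditional dependence by
\begin{equation}\label{eq:dep}
\delta_{ab\Sb}(f)=\|f_{ab\Sb}-f_{a\Sb}f_{b\Sb}/f_{\Sb}\|_{L^1},
\end{equation}
where subscripts denote marginal densities.

Both functionals are continuous in $L^1$ on the almost everywhere positive densities. Indeed, if $f_n\to f$ in $L^1$, every subsequence has a further one along which all marginals converge almost everywhere. The functions $f_n(y|w,\mathbf z)f_n(\mathbf z)$ and $f_{n,a\Sb}f_{n,b\Sb}/f_{n,\Sb}$ are probability densities on unit cubes, so Scheff\'e's lemma applies.

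\begin{definition}[COSO variable, after~\cite{cheng}]
A node $Q\notin\{W,Y\}$ is a COSO variable of a MAG if $Q\to W$ or $Q\leftrightarrow W$, and $Q$ is not adjacent to $Y$.
\end{definition}

\section{Consistent estimation from data with hidden variables}
\subsection{Problem setting}
Background knowledge is a non-empty family $\K$ of MAGs on $\V$ that contains the true one. A \emph{question} assigns to each $\G\in\K$ a functional $\psi_\G$ of the observed law, called its \emph{answer}. We consider two kinds.
\begin{itemize}
\item In a \emph{structural question}, $\psi_\G$ is a constant that codes a feature of $\G$, such as its PAG. The answer of $\G$ is \emph{wrong for} $\Hh$ if the two constants differ.
\item In the \emph{effect question}, each $\G\in\K$ has an adjustment set. We fix one, $\Z_\G$, and put $\psi_\G=\psi_{\Z_\G}$. The answer of $\G$ is \emph{wrong for} $\Hh$ if $\Z_\G$ is not an adjustment set for $\Hh$.
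\end{itemize}

\begin{definition}[Consistent method]
A method with $\ell$ candidates is a sequence of possibly randomised statistics $T_n\in\mathbb R^\ell$, computed from $n$ independent observations. It is consistent on $\K$ if $\min_k|T_{n,k}-\psi_\G(P)|\to0$ in probability for every $\G\in\K$ and $P\in\mathcal P(\G)$.
\end{definition}

Unique estimation is the case $\ell=1$. No rate of convergence and no uniformity are required.

\begin{definition}[Masking and depth]
$\G$ masks $\Hh$ if $I(\G)\subseteq I(\Hh)$ and $U(\G)=U(\Hh)$. The depth of a question is the largest $L$ for which there are $\G_1,\dots,\G_L\in\K$ such that, whenever $j<i$, $\G_j$ masks $\G_i$ and the answer of $\G_j$ is wrong for $\G_i$.
\end{definition}

\subsection{The theorems}
We will show that the depth is the least possible number of candidates. Three lemmas are needed. The first two adapt known facts on linear models~\cite{rs,gac}.

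\begin{lemma}\label{lem:block}
Let each $\xi_v$, $v\in\V$, be a finite-dimensional vector. If their joint law is centred, non-degenerate Gaussian and Markov to a MAG $\G$, then it is a linear model on $\G$, with $B_{ab}$ and $\Omega_{ab}$ read as blocks. The matrix $B$ consists of the coefficients of the regressions on parents.
\end{lemma}
\begin{proof}
Let $\varepsilon_v$ be the residual of $\xi_v$ on its parents, and $\Omega$ the covariance of the residuals. Let $a\neq b$ have no bi-directed edge. We show $\Omega_{ab}=0$ by induction on $|An(\{a,b\})|$.

In an ancestral graph, the parents of $b$ m-separate it from its other proper ancestors. This settles the case in which one of the nodes is an ancestor of the other. Otherwise $a,b$ are non-adjacent, and $\Sb=An(\{a,b\})\setminus\{a,b\}$ contains its own ancestors and the parents of $a$ and $b$. By (F1),
\[
0=\mathrm{Cov}(\xi_a,\xi_b\mid\xi_\Sb)=\Omega_{ab}-\Omega_{a\Sb}\Omega_{\Sb\Sb}^{-1}\Omega_{\Sb b}.
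\]
The induction hypothesis covers all other pairs in $\Sb\cup\{a,b\}$. So $\Omega_{\Sb\Sb}$ is block diagonal over the bi-directed components of $\Sb$. No component has bi-directed edges to both $a$ and $b$, as this would give a path that is open given $\Sb$. Hence the last term vanishes.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $\G$ be amenable. Then $\Z$ is an adjustment set for $\G$ if and only if, in every scalar linear model on $\G$, the coefficient $b_\Z$ of $W$ in the regression of $Y$ on $W,\Z$ equals the total effect $\tau=[(I-B)^{-1}]_{YW}$.
\end{lemma}
\begin{proof}
For $\Omega$ near $I$, a linear model is the margin of one on the canonical DAG. An adjustment set then gives $b_\Z=\tau$, and this rational identity extends to all parameters.

Conversely, suppose that $\Z$ has a node that is forbidden because of a directed path $\pi$ from $W$ to $Y$. Take $\Omega=I$ and coefficient $1$ on the edges of $\pi$. If $\Z$ meets $\pi$, set the other coefficients to zero, so that $b_\Z=0\neq\tau$. If not, also give coefficient $1$ to a shortest directed path from $\pi\setminus\{W\}$ to $\Z$, ending at $z$. Then $\tau-b_\Z=\mathrm{Cov}(Y,z|W)/\mathrm{Var}(z|W)>0$.

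Suppose instead that $\Z$ has no forbidden node but leaves a non-causal path open. This path cannot begin with an edge $W\to M$ such that $M\in An(Y)$, since its first collider would then have a forbidden descendant in $\Z$. Delete all such edges. A faithful linear model on the remaining graph has $\tau=0\neq b_\Z$.
\end{proof}

The next lemma converts imitation at each finite sample size into an obstruction in the limit. Laws carry the total variation distance.

\begin{lemma}\label{lem:baire}
Let $\Theta_1,\dots,\Theta_L$ be non-empty open subsets of complete metric spaces, each with a continuous map $\theta\mapsto P_\theta$ to laws on a common space. Let $\psi_1,\dots,\psi_L$ be continuous real functionals on the set of all these laws. Assume the following.
\begin{itemize}
\item[(a)] Each $\Theta_i$ has a dense open subset $\Theta_i^\circ$ on which $\psi_i(P_\theta)\neq\psi_j(P_\theta)$ for all $j<i$.
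\item[(b)] For $i<L$, each $\theta_0$ in a dense subset of $\Theta_{i+1}$ has the same law as some $\theta_0^*\in\Theta_i$. Moreover, for each neighbourhood $\N$ of $\theta_0$ there is a neighbourhood $\N^*$ of $\theta_0^*$ such that, for all $\theta'$ in a dense subset of $\N^*$ and all $n$, $P_{\theta'}^n$ is a limit of mixtures of the laws $P_\theta^n$, $\theta\in\N$.
\end{itemize}
If $\min_k|T_{n,k}-\psi_i(P_\theta)|\to0$ in probability for all $i$ and $\theta\in\Theta_i^\circ$, then $T_n$ has at least $L$ candidates.
\end{lemma}
\begin{proof}
Let $\U_i^k(\epsilon,n_0)$ be the set of $\theta\in\Theta_i$ with the following property. For some $n\geq n_0$, with $P_\theta^n$-probability greater than $1-\epsilon$, there are distinct positions $s_1,\dots,s_k$ with $|T_{n,s_j}-\psi_j(P_\theta)|<\epsilon$ for all $j\leq k$. These sets are open by continuity, and $\U_1^0=\Theta_1$. Call $\U_i^k$ dense if it is dense for all $\epsilon$ and $n_0$.

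\emph{If $\U_i^{i-1}$ is dense, so is $\U_i^i$.} By Baire's theorem, $\Theta_i^\circ\cap\bigcap_m\U_i^{i-1}(1/m,m)$ is dense. Fix $\theta$ in this set. Along some sample sizes tending to infinity, entries in $i-1$ distinct positions approach $\psi_1(P_\theta),\dots,\psi_{i-1}(P_\theta)$ in probability. By assumption, some entry also approaches $\psi_i(P_\theta)$. By (a), it occupies a further position with probability tending to one. So $\theta$ lies in every $\U_i^i(\epsilon,n_0)$.

\emph{If $\U_i^i$ is dense, so is $\U_{i+1}^i$.} Take $\theta_0$, $\N$ and $\N^*$ as in (b). We may choose both neighbourhoods so small that on them each $\psi_j$ is within $\epsilon/3$ of $\psi_j(P_{\theta_0})$. Choose $\theta'\in\N^*\cap\U_i^i(\epsilon/3,n_0)$ in the dense subset given by (b). The event that witnesses this membership has probability greater than $1-\epsilon/3$ under $P^n_{\theta'}$. Hence it has probability greater than $1-\epsilon$ under $P_\theta^n$ for some $\theta\in\N$. By the triangle inequality, $\theta\in\U_{i+1}^i(\epsilon,n_0)$.

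It follows that $\U_L^L(\frac12,1)$ is non-empty, which requires $L$ positions.
\end{proof}

We now state the main result.

\begin{theorem}\label{th:main}
In the model of Definition~\ref{def:model}, for every family $\K$ and every structural or effect question, the least number of candidates of a consistent method equals the depth. In particular, a unique answer can be estimated consistently if and only if there are no $\G,\Hh\in\K$ such that $\G$ masks $\Hh$ and its answer is wrong for $\Hh$.
\end{theorem}

The idea of the lower bound is that one real number can hold infinitely many Gaussian coordinates. A weak signal sent along a path without colliders, in a remote coordinate, looks like a hidden common cause of the endpoints.

\begin{proof}
The upper bound is Lemma~\ref{lem:alg} in Section~\ref{sec:alg}. For the lower bound, let $\G_1,\dots,\G_L$ attain the depth, and write $\psi_i=\psi_{\G_i}$. We verify the assumptions of Lemma~\ref{lem:baire}, with $P_\theta\in\mathcal P(\G_i)$ for $\theta\in\Theta_i^\circ$. Constants $C$ depend only on $p$.

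\emph{Step 1: the spaces.} Let each variable be a sequence $\xi_v=(\xi_{v,1},\xi_{v,2},\dots)$. An \emph{array} for $\G$ is a pair $\theta=(B,\Omega-I)$ of matrices indexed by $\V\times\mathbb N$, with $\Omega$ symmetric and with the zero blocks of a linear model on $\G$. It is \emph{finite} if it has finitely many non-zero entries. For $0<q\leq1$, let $|M|_q=\sum_{s,t}|M_{st}|^q$. This quantity is subadditive and submultiplicative, and defines a complete metric on the arrays for which it is finite. Put $q_i=(p+1)^{i-L}$ and
\[
\Theta_i=\{\text{arrays }\theta\text{ for }\G_i:\ |\theta|_{q_i}<\infty,\ |\theta|_1<c_i\},
\]
with the metric $|\cdot|_{q_i}$ and radii $c_1\geq\dots\geq c_L>0$ chosen below. Finite arrays are dense in $\Theta_i$.

The covariance of $\xi$ is $\Sigma(\theta)=(I-B)^{-1}\Omega(I-B)^{-\top}$. As $B^p=0$, the matrix $\Sigma(\theta)-I$ is a polynomial in $B$, $B^\top$ and $\Omega-I$ without constant term. So it is continuous in each $|\cdot|_q$. Choose $c_1<\frac12$ such that $|\theta|_1<c_1$ implies $|\Sigma(\theta)-I|_1<\frac12$. The Kullback--Leibler divergence between two such Gaussian laws is at most $C|\Sigma-\Sigma'|_1^2$, so the law is continuous in $\theta$.

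Each law comes from a network on the canonical DAG. To produce an entry $\omega$ of $\Omega$ outside the diagonal blocks, use a shared standard normal with loadings $|\omega|^{1/2}$ and $\sign(\omega)|\omega|^{1/2}$. Collect the normals of each bi-directed edge in one hidden sequence. The remaining private noise of a node has covariance $I+K$ with $|K|_1<\frac12$, and its conditional mean is almost surely square summable. By the Feldman--H\'ajek theorem~\cite{bogachev}, each conditional law is equivalent to the standard product Gaussian measure $\gamma$.

Fix an even integer $D$, to be chosen in Step~2, and let $\Phi$ be the standard normal distribution function. Cut $(0,1)$ into $D$ equal intervals $J$. By the isomorphism theorem for measures~\cite[Thm.~17.41]{kechris}, there is a measure isomorphism from $(\mathbb R^{\mathbb N},\gamma)$ to $(0,1)$ that sends each set $\{\Phi(\xi_1)\in J\}$ to $J$. Apply it to every variable, and let $P_\theta$ be the resulting observed law. Conditional independences are unchanged, and (I) and (II) of Definition~\ref{def:model} hold.

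A finite array $\theta$ for $\G_{i+1}$ with $|\theta|_1<c_1$ has a law that is Markov to $\G_i$, by (F2) and masking. Lemma~\ref{lem:block} gives a finite array $\theta^*$ for $\G_i$ with the same law. Expanding the inverses in the regression coefficients as Neumann series shows that $|\theta^*|_1\leq C|\theta|_1$. We choose $c_{i+1}$ so small that $\theta^*\in\Theta_i$ for all finite $\theta\in\Theta_{i+1}$.

\emph{Step 2: assumption (a).} Let $\Theta_i^\circ$ consist of those $\theta$ for which $P_\theta$ is faithful to $\G_i$ and $\psi_i(P_\theta)\neq\psi_j(P_\theta)$ for all $j<i$. These are finitely many open conditions, by the continuity of (\ref{eq:ace}) and (\ref{eq:dep}). So it suffices to show that each is dense.

For faithfulness, take a finite array and put a faithful scalar model with arbitrarily small array on an unused coordinate, using (F3). This coordinate is independent of the others, so its conditional dependences persist.

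For a structural question the other conditions are automatic. For the effect question, restrict to arrays supported on the first $m$ coordinates. Draw $\xi_W$ from $\gamma$, and $\xi_Y$ from the adjustment formula for a set $\Z$. The first $m$ coordinates of this pair are non-degenerate Gaussian, with covariance rational in $\theta$, and the others are independent standard normals. The value $\psi_\Z(P_\theta)$ is the mean of a fixed bounded function of the pair. It is therefore real analytic on the convex set where $\Omega$ is positive definite. So it suffices to find, for each $j<i$, one scalar model on $\G_i$ with $\psi_j\neq\psi_i$.

In a scalar model, the adjustment formula gives $Y$ a law $N(b_\Z w,s_\Z)$. With independent standard normals $\zeta,\zeta'$, the value $\psi_\Z$ is within $2/D$ of
\[
\mathbb E\big[2\sign(\zeta)\Phi(b_\Z\zeta+\sqrt{s_\Z}\,\zeta')\big]=\frac2\pi\arctan\frac{b_\Z}{\sqrt{1+s_\Z}}.
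\]
Lemma~\ref{lem:linear} gives a model on $\G_i$ in which $\Z_{\G_j}$ and $\Z_{\G_i}$ have different coefficients $b_\Z$. Multiplying $Y$ by $t$ changes $(b_\Z,s_\Z)$ to $(tb_\Z,t^2s_\Z)$, so the two arctangents differ for small $t>0$. Choose $D$ large enough for these finitely many models.

\emph{Step 3: matching a nearby law.} Let $\theta_0=(B,\Omega-I)\in\Theta_{i+1}$ be finite, and let $\theta'\in\Theta_i$ be finite and close to $\theta_0^*$. Suppose both are supported on the first $m$ coordinates, and put
\[
E=(I-B)\big(\Sigma(\theta')-\Sigma(\theta_0)\big)(I-B)^\top .
\]
Then $|E|_{q_i}\to0$ as $\theta'\to\theta_0^*$.

Suppose that $a\neq b$ are not joined in $U(\G_{i+1})$. Take any $a'\in\{a\}\cup Pa(a)$ and $b'\in\{b\}\cup Pa(b)$, with parents in $\G_{i+1}$. These are distinct and not joined in $U(\G_{i+1})=U(\G_i)$, so both covariance matrices vanish on the block $(a',b')$. Hence the block $E_{ab}$ is zero.

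Now consider each non-zero entry $e=E_{(a,k),(b,l)}$ with $a\neq b$, taking one from each symmetric pair. By the last paragraph, $\G_{i+1}$ has a path without colliders between $a$ and $b$, of some length $r\leq p-1$. Put $\alpha=|e|^{1/(p+1)}<1$. On a new coordinate, let $(t_v)_{v\in\V}$ be standard normals that form a Markov chain along the path, with correlation $\alpha$ between neighbours, and are independent off the path. This is a linear model on $\G_{i+1}$, because the path points away from a single node or a single bi-directed edge. We have $\mathrm{Cov}(t_a,t_b)=\alpha^r$. Different entries use independent chains, which are also independent of the errors of the first $m$ coordinates.

Let $h=(|e|/\alpha^r)^{1/2}\leq\alpha$. Add $ht_a$ to the equation of $\xi_{a,k}$ and $\sign(e)ht_b$ to that of $\xi_{b,l}$, and lower the two original error variances by $h^2$. After doing this for all entries, add the diagonal blocks of $E$ to $\Omega$. For small $E$ the error covariance remains positive definite. On the first $m$ coordinates, $(I-B)\xi$ now has covariance $\Omega+E$. So these coordinates have exactly the law that they have under $\theta'$.

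Substituting the equations of the $t_v$ expresses the whole system as an array $\theta''$ for $\G_{i+1}$. Each entry $e$ of $E$ causes at most $C$ changes to the array, each of size at most $|e|^{1/(p+1)}$. Therefore
\begin{equation}\label{eq:close}
|\theta''-\theta_0|_{q_{i+1}}\leq C|E|_{q_i}.
\end{equation}

\emph{Step 4: assumption (b).} Let $\theta''_1,\theta''_2,\dots$ be copies of $\theta''$ with the new coordinates placed in disjoint groups of positions beyond $m$. All satisfy (\ref{eq:close}), so all lie in a given neighbourhood $\N$ of $\theta_0$ once $\theta'$ is close enough to $\theta_0^*$.

Fix $n$, and let $\Lambda_s$ be the likelihood ratio of $P^n_{\theta''_s}$ to $P^n_{\theta'}$. It depends only on the first $m$ coordinates and the $s$th group. Under $P^n_{\theta'}$, the groups consist of independent standard normals. Given the first $m$ coordinates of the sample, the $\Lambda_s$ are thus independent and identically distributed, with mean one by Step~3. The law of large numbers and dominated convergence give
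\[
\mathbb E\Big|\frac1S\sum_{s=1}^S\Lambda_s-1\Big|\to0\qquad(S\to\infty).
\]
So $P^n_{\theta'}$ is a limit of mixtures of the $P^n_{\theta''_s}$. Lemma~\ref{lem:baire} now gives the lower bound.
\end{proof}

With $\K=\{\G,\Hh\}$, Theorem~\ref{th:main} says that two graphs can be told apart exactly when neither masks the other. It also shows that the depth does not depend on the choice of the sets $\Z_\G$.

\begin{example}\label{ex}
Let $\V=\{R,Q_1,Q_2,X,W,Y\}$, with $R$ a parent of all other nodes in both graphs below. In $\G$ we have $Q_1\to W\to Y$, and $Q_2$ and $X$ have bi-directed edges to each other, to $W$ and to $Y$. In $\Hh$ we have $Q_2\to W\to Y$ and $W\leftarrow X\to Y$. Both graphs have a COSO variable and only pretreatment covariates.

Every separation in $\G$ has $Q_1$ as an endpoint and $R$ in the separating set, so it holds in $\Hh$. Both marginal graphs are complete. The set $\{R\}$ is an adjustment set for $\G$ but not for $\Hh$. Hence no estimator of the ACE is consistent for both graphs.
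\end{example}

The next theorem describes what can be learned about the graph.

\begin{theorem}\label{th:pag}
In the model of Definition~\ref{def:model}, the following hold.
\begin{itemize}
\item[(I)] On the family of all MAGs, a feature can be learned with one candidate if and only if it is a function of the marginal graph.
\item[(II)] On the family of all MAGs, and also on that of all DAGs, the PAG needs exactly $\binom{p-1}{2}+1$ candidates.
\item[(III)] On the family of MAGs with a given number of edges, the PAG can be learned with one candidate.
\end{itemize}
\end{theorem}
\begin{proof}
(I) A function of the marginal graph has depth one. Conversely, given $\Hh$, let $\G$ be $U(\Hh)$ with all edges bi-directed. This is a MAG with the same marginal graph. A faithful linear model on $\Hh$ is also a linear model on $\G$, with $B=0$. So $\G$ masks $\Hh$ by (F3), and a feature of depth one takes the same value on both.

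(III) If $I(\G)\subseteq I(\Hh)$, then every adjacency of $\Hh$ is one of $\G$, by (F1). Suppose that the numbers of edges are equal. Lemma~\ref{lem:block} maps the scalar parameters of $\Hh$ continuously to those of $\G$, preserving the law. The map is injective, since in an ancestral graph each error is independent of the parents, so that regression recovers the parameters. Both parameter sets are open and have the same dimension. By invariance of domain the image is open, and it contains a model faithful to $\G$. This model is Markov to $\Hh$, so $I(\G)=I(\Hh)$. The depth is therefore one.

(II) By the proof of (III), the number of edges strictly decreases along a masking chain of distinct PAGs. The graphs in the chain have the connected components of their common marginal graph, of sizes $p_1,p_2,\dots$. So they have between $\sum_k(p_k-1)$ and $\sum_k\binom{p_k}{2}$ edges. These numbers differ by $\sum_k\binom{p_k-1}{2}\leq\binom{p-1}{2}$. To attain the bound, start from a complete DAG and delete, one at a time, the edges that do not touch its root. The marginal graph stays complete.
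\end{proof}

We turn to effect estimation with a given COSO variable $Q$. Let $\K_Q$ be the family of MAGs in which $Q$ is a COSO variable, $W$ is an ancestor of $Y$, and some set $\Z$ has two properties: it is an adjustment set for every MAG with the same PAG, and $\Z\cup\{W\}$ m-separates $Q$ and $Y$. This is a favourable case of the setting of~\cite{cheng}. The PAG identifies the effect, and a correct set passes the test proposed there.

\begin{theorem}\label{th:neg}
Let $p\geq7$. In the model of Definition~\ref{def:model}, the least number of candidates for the ACE on $\K_Q$ lies between $\lfloor(p-3)/2\rfloor$ and $\binom{p-1}{2}+1$. In particular, no unique estimator is consistent on $\K_Q$.
\end{theorem}
\begin{proof}
Choose each $\Z_\G$ valid for all MAGs with the same PAG. A chain attaining the depth then has distinct PAGs, and Theorem~\ref{th:pag} gives the upper bound.

For the lower bound, put $L=\lfloor(p-3)/2\rfloor$. Use the nodes $R,Q,W,Y$, $A_1,\dots,A_L$, $M_1,\dots,M_{L-1}$, and one spare node if $p$ is even. The DAG $\G_i$ has the following edges:
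\begin{itemize}
\item from $R$ to every other node;
\item from each node to all later ones in the sequence $M_{L-1},\dots,M_i,W,M_{i-1},\dots,M_1,Y$;
\item from each of $Q,A_{i+1},\dots,A_L$ to each of $W,M_i,\dots,M_{L-1}$;
\item from $A_i$ to $W$.
\end{itemize}
Put $\Z_i=\{R,M_i,\dots,M_{L-1}\}$. The proper descendants of $W$ are $M_1,\dots,M_{i-1},Y$, and their other parents lie in $\Z_i\cup\{W\}$. So this set separates $Q$ and $Y$.

Consider any MAG with the PAG of $\G_i$. The only neighbours of $A_i$ are $R$ and $W$. By (F1), the edges from $A_i,\dots,A_L$, $Q$ and $M_i,\dots,M_{L-1}$ are into $W$, and those to $M_1,\dots,M_{i-1},Y$ are out of $W$ and visible. Since $R$ is an unshielded non-collider between $Q$ and $A_i$, it is a parent of one of them. So $W\to R$ is impossible in an ancestral graph. Thus the MAG is amenable, and $\Z_i$ contains no descendant of $W$.

A non-causal path that starts out of $W$ is blocked by $\Z_i$ at its first collider. For the other paths we argue as in~\cite{ehs}. Suppose that a path between $W$ and $Y$ is into $W$ and is open given $\Z_i$. Start it at $Q$ if it visits $Q$, and otherwise prefix the edge from $Q$. The result is open given $\Z_i\cup\{W\}$, a contradiction. Hence $\Z_i$ is an adjustment set, and $\G_i\in\K_Q$.

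To obtain $\G_i$ from $\G_{i+1}$, first add the missing edges from $Q,A_{i+1},\dots,A_L$ to $M_i,\dots,M_{L-1}$. Now $Pa(M_i)=Pa(W)\cup\{W\}$, so reversing $W\to M_i$ preserves all separations~\cite{chickering}. Finally add $A_i\to W$. All marginal graphs are complete, so $\G_i$ masks $\G_{i+1}$, and masking is transitive. For $j<i$, the set $\Z_j$ contains $M_j$, which is forbidden in $\G_i$. The depth is at least $L$.
\end{proof}

In each graph of this proof, the neighbours of $Q$ other than $W$ are pretreatment variables. The analyst, however, has not been told which variables these are. Supplying that information removes the obstruction.

\begin{theorem}\label{th:pos}
Fix $Q$ and $\mathbf C\subseteq\V\setminus\{Q,W,Y\}$. Consider the MAGs that have an adjustment set, in which $Q$ is a COSO variable, all neighbours of $Q$ lie in $\mathbf C\cup\{W\}$, and no member of $\mathbf C$ descends from $W$. In the model of Definition~\ref{def:model}, the ACE has a consistent unique estimator on this family.
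\end{theorem}
\begin{proof}
Let $\G$ mask $\Hh$, both in the family. Let $\mathbf N$ be the set of non-descendants of $W$ in $\G$. We first show that no member of $\mathbf N$ descends from $W$ in $\Hh$.

Otherwise, take a directed path in $\Hh$ from $W$ that meets $\mathbf N$ only at its last node $v$. Then $v\notin\mathbf C\cup\{Q\}$, so $v$ is not adjacent to $Q$ in $\G$. By (F1), a subset of $\mathbf N$ separates them in $\G$, and hence in $\Hh$. But prefixing the edge from $Q$ into $W$ gives a path in $\Hh$ with no collider and no interior node in $\mathbf N$, a contradiction.

Now take any scalar linear model on $\Hh$. By Lemma~\ref{lem:block}, its law is also that of a linear model on $\G$. In either model, let $\tau_v$ be the total effect of $W$ on $v$. In both, $\tau_W=1$ and $\tau_v=0$ on $\mathbf N$.

Let $M$ be a proper descendant of $W$ in $\G$. It is not adjacent to $Q$ in $\G$, so $\Sb=An_\G(\{Q,M\})\setminus\{Q,M\}$ separates it from $Q$ in both graphs. In either model, split a small independent Gaussian term $F$ off the error of $W$, and regard it as a new node with the single edge $F\to W$. Then $\Sb$ separates $F$ from $M$. Indeed, an open path from $F$ would give one from $Q$, by starting at $Q$ if it visits $Q$ and by replacing its first edge otherwise.

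So the residual of $M$ on $\Sb$ is uncorrelated with $F$. Since $\mathrm{Cov}(\xi_v,F)=\tau_v\mathrm{Var}(F)$, both models satisfy
\[
\tau_M=\sum_{s\in\Sb}\beta_s\tau_s,
\]
where the $\beta_s$ are the regression coefficients of $M$ on $\Sb$ in the common law. Each $s$ lies in $\mathbf N$ or is a proper ancestor of $M$ in $\G$. By induction along a topological order of $\G$, the two models have the same total effects.

By Lemma~\ref{lem:linear} for $\G$, the common value $\tau_Y$ equals $b_{\Z_\G}$. By Lemma~\ref{lem:linear} for $\Hh$, the set $\Z_\G$ is then an adjustment set for $\Hh$. The depth is one, and Theorem~\ref{th:main} applies.
\end{proof}

Covariates outside $\mathbf C$ may be confounders, mediators or effects of the outcome, and their roles need not be known. By Example~\ref{ex} and Theorem~\ref{th:neg}, neither $Q$ nor $\mathbf C$ can be left unspecified.

The densities in the proof of Theorem~\ref{th:main} are irregular, and the treatment is continuous. The lower bound of Theorem~\ref{th:neg} needs neither property.

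\begin{theorem}\label{th:smooth}
In the DAGs $\G_1,\dots,\G_L$ of Theorem~\ref{th:neg}, let $R$ be standard normal and let all other variables take the values $\pm1$. Consider the faithful networks whose conditional probabilities are infinitely differentiable functions of $R$ with values in $(0.45,0.55)$. A method that is consistent on these networks for $\mathbb E(Y|do(W=1))-\mathbb E(Y|do(W=-1))$ has at least $L=\lfloor(p-3)/2\rfloor$ candidates.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:baire}, with $\psi_i$ the binary adjustment formula for $\Z_i$. It is continuous for the same reason as (\ref{eq:ace}). Put $d=p-1$. A network is a map $r\mapsto\pi_r$, where $\pi_r$ is the law on $\{\pm1\}^d$ given $R=r$.

Let $\Theta_i$ consist of the smooth maps such that $\pi_r$ factorises according to $\G_i$ without $R$, tends to the uniform law as $r\to+\infty$, and satisfies $\sup_{r,x}|2^d\pi_r(x)-1|<0.1$. The distance between two maps is their supremum distance plus the infimum of $2^{-t}$ over the $t\in\mathbb N$ such that they agree on $(-\infty,t]$. The second term is $1$ if there is no such $t$. A Cauchy sequence converges uniformly and is eventually constant on each such half-line. So $\Theta_i$ is open in a complete space. By masking, $\Theta_{i+1}\subseteq\Theta_i$. Maps that are uniform for all large $r$ are dense, as one sees by smoothly shrinking the conditional probabilities to $\frac12$.

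For (a), define $\Theta_i^\circ$ as in Step~2 above. Each of its open conditions, if it fails, can be achieved by an arbitrarily small smooth change on a remote interval where $\pi_r$ is uniform.
\begin{itemize}
\item For a dependence given a set containing $R$, insert a faithful law for $\G_i$ without $R$. Such laws are dense~\cite{meek}.
\item For a dependence between $R$ and $b$, insert $2^{-d}(1+g(r)x_b)$ with $g\neq0$ smooth and compactly supported.
\item For a triple $(a,b,\Sb)$ not involving $R$, insert $2^{-d}(1+g(r)x_a)(1+g(r)x_b)$ with $\mathbb Eg(R)=0$. This adds a positive multiple of $x_ax_b$ to the law of the binary variables. It strictly increases the determinant of the table of $(x_a,x_b)$ at each value of $x_\Sb$.
\item For $\psi_i\neq\psi_j$, insert a chain $W\to M_j\to Y$ with positive correlations. This increases $\psi_i$ and leaves $\psi_j$ unchanged.
\end{itemize}

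For (b), observe that a law near the uniform one is a mixture of product laws near the uniform one. Indeed, its Fourier expansion makes it an average of laws $2^{-d}(1+u\prod_{v\in A}x_v)$ with $A\neq\emptyset$ and $u$ small. Each of these is the mean of $2^{-d}\prod_{v\in A}(1+|u|^{1/|A|}s_vx_v)$ over all signs $s_v$ with product $\sign(u)$.

Let $\theta_0=\theta_0^*$ be uniform beyond a large $t$. Let $\theta'$ agree with it up to $t$ and be uniformly close to it. Cut a long interval $(t,t')$ into short pieces. For each piece, draw independently a product law near the uniform one, whose mean is the value of $\theta'$ at the midpoint. Use this law on the piece, smoothly shrinking its biases to zero near the two ends. Outside $(t,t')$ keep $\theta_0$. The resulting random map lies in any prescribed neighbourhood of $\theta_0$ in $\Theta_{i+1}$, provided that $t$ is large and $\theta'$ is close enough.

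Fix $n$, and let $t'$ grow while the pieces and the total length of the transition zones shrink. With probability tending to one, the sampled values of $R$ above $t$ fall in distinct pieces and outside the transition zones. On this event, the conditional law of the binary variables under the mixture is the product of the midpoint laws. By uniform continuity of $\theta'$, the mixture converges to $P_{\theta'}^n$.
\end{proof}

The derivatives in Theorem~\ref{th:smooth} are not bounded. Under quantitative smoothness conditions, conditional independence can be tested~\cite{neykov}, and our lower bounds make no claim about such models.

\subsection{The proposed algorithm}\label{sec:alg}
Algorithm~\ref{alg} attains the depth. It tests only marginal independences. Conditional dependences are used to rank the graphs, and are never compared with a threshold. Below, $\hat F$ denotes an empirical distribution function, and a maximum over the empty set is zero.

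\begin{algorithm}[t]
\caption{Estimation by ranking graphs}\label{alg}
\textbf{Input}: $n$ observations, a family $\K$ and its answers $\psi_\G$.\\
\textbf{Output}: A list of candidates.
\begin{algorithmic}[1]
\STATE Let $\hat U$ join $a,b$ if $\sup|\hat F_{ab}-\hat F_a\hat F_b|>n^{-1/4}$.
\STATE Form the histogram $\hat h$ with $\lceil n^{1/(2p)}\rceil$ equal bins per axis, and put $\hat f=(1-1/n)\hat h+1/n$.
\STATE Sort the $\G\in\K$ with $U(\G)=\hat U$ by increasing score $\max_{(a,b,\Sb)\in I(\G)}\delta_{ab\Sb}(\hat f)$.
\FOR{each initial segment of the sorted list, shortest first}
\FOR{each $\G$ in the segment that is masked by all graphs in the segment}
\STATE Keep $\G$ if the answer of every graph kept so far is wrong for $\G$.
\ENDFOR
\ENDFOR
\RETURN the values $\psi_\G(\hat f)$ of the kept graphs.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
The number of values returned by Algorithm~\ref{alg} is at most the depth. For $\Hh\in\K$ and $P\in\mathcal P(\Hh)$, their least distance from $\psi_\Hh(P)$ tends to zero almost surely.
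\end{lemma}
\begin{proof}
When a graph is kept, all previously kept graphs lie in the current segment. So they mask it, and their answers are wrong for it. This proves the first claim. A shorter list can be padded arbitrarily.

By the Vapnik--Chervonenkis inequality and the Borel--Cantelli lemma, the empirical distribution functions have uniform error $o(n^{-1/4})$ almost surely. By faithfulness, $\hat U=U(\Hh)$ eventually. Also, $\hat f$ converges almost surely in $L^1$ to the true density, whatever that density is~\cite[Ch.~3]{devroye}. So the score of $\G$ tends to zero if $I(\G)\subseteq I(\Hh)$, and to a positive number otherwise.

Eventually, therefore, the members of $\K$ that mask $\Hh$ form an initial segment, which includes $\Hh$. When this segment is processed, either $\Hh$ is kept, or a graph already kept has an answer that is not wrong for $\Hh$. In both cases a kept graph satisfies $\psi_\G(P)=\psi_\Hh(P)$. Finally, $\psi_\G(\hat f)\to\psi_\G(P)$ for each of the finitely many $\G$.
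\end{proof}

\textbf{Complexity Analysis}. The algorithm evaluates $O(p^22^p)$ dependence measures and compares $O(|\K|^2)$ pairs of graphs. It establishes what is statistically possible and is not meant for large $p$. We claim no rate of convergence.

\section{Related work}
The anchor test for adjustment is due to Entner et al.~\cite{ehs}, who assume pretreatment covariates. Cheng et al.~\cite{cheng} replace that assumption by a forbidden set read from a learned PAG. Perkovi\'c et al.~\cite{gac} characterise adjustment given the PAG, and Liu et al.~\cite{liu} give a local procedure without the pretreatment assumption. These works determine what follows from the conditional independences. Theorem~\ref{th:main} determines which of these conclusions can be reached from samples in the nonparametric model.

Robins et al.~\cite{robins} rule out uniform consistency under faithfulness. Kelly and Mayo-Wilson~\cite{kelly} show that consistent methods can be forced to reverse a causal conclusion repeatedly. Their chains of edge additions and covered reversals are the model for the chain in Theorem~\ref{th:neg}. In those settings pointwise consistent methods exist, whereas our lower bounds exclude them.

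The closest earlier results concern a single conditional independence. Shah and Peters~\cite{shah} prove that a test with uniform level has no power beyond its level. The idea of hiding information in a continuous variable is taken from their work, and Lundborg et al.~\cite{lundborg} give a version for infinite-dimensional Gaussian variables. Boeken et al.~\cite{boeken} exclude consistent tests based on measurements of finite precision. We claim no priority for the impossibility of testing one independence. That impossibility does not decide which causal questions can be answered, as Theorem~\ref{th:pag}(III) and Theorem~\ref{th:pos} show.

Category arguments for consistent testing appear in Dembo and Peres~\cite{dembo}. Azadkia and Chatterjee~\cite{azadkia} estimate a measure of conditional dependence without distributional assumptions and use it to rank variables. Markham et al.~\cite{markham} study DAGs that share a marginal graph. Theorem~\ref{th:pag}(I) identifies that graph as the limit of what can be learned about a MAG without further knowledge.

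\section{Conclusion}
For faithful models with continuous variables, positive densities and hidden confounding, we have determined how many candidates a pointwise consistent method must report, under any background knowledge about the MAG. The result covers all structural questions and the average effect when it is identified by adjustment. Identifiability from the PAG does not imply that the effect can be estimated. A given COSO variable closes this gap when its other neighbours lie in a given pretreatment set. It remains open to extend the exact criterion to effects identified by other formulas, and to general mixtures of discrete and continuous variables.

\end{document}
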